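\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\CA}{\mathcal A}
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}
\newcommand{\CH}{\mathcal H}
\newcommand{\CS}{\mathcal S}
\newcommand{\CU}{\mathcal U}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\ag}{\mathrm{ag}}
\DeclareMathOperator{\opt}{opt}
\newcommand{\defn}[1]{\textbf{#1}}

\title{A Short Proof That Transductive Learning Is Compact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
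Asilis, Devic, Dughmi, Sharan, and Teng proved that, under any proper metric loss, the transductive sample complexity of a hypothesis class is determined exactly by its finite projections. We give a short, self-contained proof. We place an ultrafilter on the set of learners and let them vote: each query is answered by a label lying in every ball that contains most learners' answers. The argument needs only one property of the loss, namely that balls with the finite intersection property have a common point. It therefore also covers continuous losses on compact spaces, multiclass classification over arbitrary label sets, and labels in a Hilbert space of any dimension, in both the realizable and agnostic cases. The same vote recovers the factor-2 bound for general metric losses in a few lines.
\end{abstract}

\section{Introduction}

A compactness theorem turns solutions to the finite pieces of a problem into a solution to the whole. The obstacle is always that the finite solutions may disagree with one another. One way around it is to build the global solution one decision at a time, checking at each stage that every finite piece remains solvable. Another is to make all the decisions at once, by a vote. We show that for transductive learning the second way is considerably shorter.

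In the realizable case, transductive learning of a class $\CH \subseteq \CY^\CX$ is the following game.
\begin{itemize}
\setlength\itemsep{0em}
\item[1.] An adversary picks $n$ points of $\CX$ and labels them using some $h \in \CH$.
\item[2.] One of the $n$ labels, chosen uniformly at random, is erased.
\item[3.] The learner sees what remains, guesses the erased label, and pays the loss of its guess.
\end{itemize}
This game underlies the one-inclusion graph algorithm of \citet{haussler1994}, and through it the characterizations of multiclass learnability \citep{brukhim2022} and realizable regression \citep{attias2023}. The main theorem of \citet[Theorem~3.6]{asilis2024} says that when the loss is a proper metric, the game is exactly as hard for $\CH$ as it is for the finite projections of $\CH$, i.e., for finitely many hypotheses restricted to finitely many points.

\subsection{Contributions}

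We reprove this theorem at full strength as Theorem~\ref{thm:main}. The domain and class are arbitrary, the loss may be unbounded, and no constant is lost. The entire proof is in Section~\ref{sec:proper}. It takes two facts for granted, both of which the original proof also uses: Zorn's lemma, and the fact that compact subsets of a metric space have a common point whenever every finitely many of them do.

The original proof encodes learning on each unlabeled sequence as a system of variables and functions, and checks that the functions are proper maps. It then studies partial assignments that can be completed on every finite subsystem. An extension lemma, proved by projecting compact sets from products of label spaces, shows that such an assignment can absorb one more variable, and a chain argument leads to a total assignment.

Our proof has no encoding, proper maps, partial assignments, or extension lemma. Zorn's lemma is applied once, to a bare family of sets. The learner is then defined in one sentence, and its error is bounded by averaging $n$ inequalities. We never put a topology on a product space or use continuity of the loss.

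Because the argument asks so little of the loss, it also replaces two other proofs of \citet{asilis2024}. For multiclass classification, they use a degree-reduction lemma, M.~Hall's infinite marriage theorem, and a splitting argument. Here it suffices to observe that every ball of the 0-1 loss is empty, a point, or everything (Corollary~\ref{cor:improper}). For their factor-2 bound under general metrics, they run a second transfinite construction. Here we reuse the same vote (Theorem~\ref{thm:two}). We also obtain exact compactness for the norm of any dual Banach space, which in infinite dimensions lies outside their hypotheses. Their abstract theorem on variable assignments is no longer needed, but we give a short proof of it in Appendix~\ref{app:assign}.

\subsection{Related Work}

The closest work is \citet{asilis2024}, whose argument is to our knowledge the only previous proof of the theorem; see also the survey of \citet[Section~5.2]{dughmi2025}. Earlier compactness arguments in learning treat discrete constraints. \citet[Appendix~B]{brukhim2022} and \citet[Appendix~A]{charikar2023} orient infinite one-inclusion graphs by applying Tychonoff's theorem to a space of vertex--edge indicators, in the spirit of the proof of the marriage theorem by \citet{halmos1950}. \citet{attias2023} use first-order compactness for a similar purpose, and \citet{david2016} use it for sample compression.

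Our tools are classical. Lemma~\ref{lem:ultra} is the ultrafilter lemma \citep{tarski1930,cartan1937} with its textbook proof. Ultrafilters were applied to compactness of graph coloring by \citet{luxemburg1962}, and their reading as voting rules is familiar from social choice \citep{kirman1972}. Our condition on balls is standard in metric fixed point theory \citep{penot1979} and Banach space geometry \citep{godefroy1989}.

The vote itself adapts the usual ultrafilter proof of Tychonoff's theorem. For proper metrics one could instead cite that theorem, after confining each prediction to a compact ball, checking that the finite problems remain solvable within those balls, and checking that the error constraints are closed. Our observation is that voting directly on the balls of the loss makes both Tychonoff's theorem and this preparation unnecessary.

\section{Preliminaries}

\subsection{Notation}

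We write $[n] = \{1, \ldots, n\}$, and $S_{-i}$ for the sequence obtained by deleting the $i$th term of $S$. A family of subsets of a non-empty set $\Omega$ has the \defn{finite intersection property} (FIP) if each finite subfamily has a common point. Every point of $\Omega$ counts as a common point of the empty family.

\subsection{Transductive Learning}

We use the model of \citet{asilis2024}. Fix a domain $\CX$, a label set $\CY$, and a class $\CH \subseteq \CY^\CX$, all non-empty, along with a loss $\ell : \CY \times \CY \to \R_{\geq 0}$. A \defn{query} is a pair $(T, x)$, where $T$ is a finite, possibly empty sequence in $\CX \times \CY$ and $x \in \CX$. A \defn{learner} is any function from queries to $\CY$; equivalently, it maps training sets $T$ to predictors in $\CY^\CX$. Let $\CA$ be the set of all learners.

A \defn{sample} of size $n \geq 1$ is a sequence $S = ((x_1,y_1), \ldots, (x_n,y_n))$ in $\CX \times \CY$, with repetitions allowed. It is \defn{realizable} by $\CH$ if some $h \in \CH$ has $h(x_i) = y_i$ for all $i$. The sample poses the queries $q_i = (S_{-i}, x_i)$,\footnote{One may also reveal the position $i$ to the learner by making it part of the query. The proofs are unchanged, as they never look inside a query.} and the \defn{transductive error} of a learner $A$ on it is
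\[ L_S(A) = \frac1n \sum_{i \in [n]} \ell\big(A(q_i), y_i\big). \]

\begin{definition}
The \defn{transductive error rate} of $\CH$ is
\[ \xi_\CH(n) = \inf_{A \in \CA} \ \sup_S \ L_S(A), \]
where $S$ ranges over the samples of size $n$ realizable by $\CH$. The class is \defn{learnable with transductive sample function} $m : \R_{>0} \to \N$ if $\xi_\CH(n) \leq \epsilon$ for all $\epsilon > 0$ and all $n \geq m(\epsilon)$.
\end{definition}

\begin{definition}
A \defn{finite projection} of $\CH$ is a non-empty finite set $\CF \subseteq \CH|_X$, where $X \subseteq \CX$ is non-empty and finite. It is regarded as a class with domain $X$ and label set $\CY$.
\end{definition}

A learner on $\CX$ restricts to $X$, and a learner on $X$ extends to $\CX$ by giving a fixed answer to all new queries. Neither operation changes errors on samples from $X \times \CY$. We may therefore compute $\xi_\CF$ using the same set $\CA$ of learners.

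\section{Compactness of Learning}

Section~\ref{sec:proper} contains the complete proof of the main theorem. The remaining subsections reuse it, first for losses that are not proper metrics (Section~\ref{sec:improper}) and then for agnostic learning (Section~\ref{sec:agnostic}).

\subsection{Realizable Learning With Proper Loss Functions}\label{sec:proper}

We begin by naming the one property of the loss that we use.

\begin{definition}
A \defn{ball} is a set $B(y,r) = \{z \in \CY : \ell(z,y) \leq r\}$ with $y \in \CY$ and $r \in \R$. The loss is \defn{ball-compact} if every family of balls with the FIP has a common point.
\end{definition}

Recall that a metric is \defn{proper} when every closed, bounded set is compact. Its balls are then compact, so every proper metric is ball-compact.

Our notion of majority comes from the following standard lemma.

\begin{lemma}[Ultrafilter lemma]\label{lem:ultra}
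Let $\CG$ be a family of subsets of a non-empty set $\Omega$, with the FIP. Then some family $\CU \supseteq \CG$ has the FIP and contains $E$ or $\Omega \setminus E$ for each $E \subseteq \Omega$.
\end{lemma}
\begin{proof}
The FIP is preserved by unions of chains, so Zorn's lemma gives a maximal $\CU \supseteq \CG$ with the FIP. If neither $E$ nor $\Omega \setminus E$ lay in $\CU$, maximality would give finite intersections $U, V$ of members of $\CU$ with $U \cap E = \emptyset$ and $V \subseteq E$. Then $U \cap V = \emptyset$, contradicting the FIP.
\end{proof}

Given such a $\CU$, say that a condition holds for \defn{most} elements of $\Omega$ if the set where it holds lies in $\CU$. The lemma supplies two rules.
\begin{itemize}
\setlength\itemsep{0em}
\item[(a)] If each of finitely many conditions holds for most elements, then some element satisfies them all.
\item[(b)] If a condition does not hold for most elements, then its negation does.
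\end{itemize}

\begin{theorem}\label{thm:vote}
Let $\ell$ be ball-compact, and let $\CS$ be a set of samples, each with a budget $b(S) \in \R$. Suppose that for each finite $\CS' \subseteq \CS$, some learner $A$ has $L_S(A) \leq b(S)$ for all $S \in \CS'$. Then some learner $A^*$ has $L_S(A^*) \leq b(S)$ for all $S \in \CS$.
\end{theorem}
\begin{proof}
The sets $\{A \in \CA : L_S(A) \leq b(S)\}$, for $S \in \CS$, have the FIP. Apply Lemma~\ref{lem:ultra} to them, so that each budget is met by most learners. Call a ball \defn{popular} for a query $q$ if it contains $A(q)$ for most $A$. By (a), the balls popular for $q$ have the FIP. Define $A^*(q)$ to be a common point of these balls.

Fix $S \in \CS$, of size $n$, and $\delta > 0$. Let $e_i = \ell(A^*(q_i), y_i)$. The ball $B(y_i, e_i - \delta)$ omits $A^*(q_i)$, so it is not popular for $q_i$. By (b), most learners $A$ satisfy
\[ \ell(A(q_i), y_i) > e_i - \delta. \]
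By (a), some $A$ satisfies this for all $i \in [n]$ and also meets the budget of $S$. Averaging over $i$ gives
\[ L_S(A^*) - \delta < L_S(A) \leq b(S). \]
As $\delta$ was arbitrary, $L_S(A^*) \leq b(S)$.
\end{proof}

The main theorem follows by giving all realizable samples the same budget.

\begin{theorem}\label{thm:main}
Let $\ell$ be a proper metric on $\CY$, or more generally any ball-compact loss. For every $\CH \subseteq \CY^\CX$ and $n \geq 1$,
\[ \xi_\CH(n) = \sup_\CF \xi_\CF(n), \]
where $\CF$ ranges over the finite projections of $\CH$. Hence the following are equivalent for each $m : \R_{>0} \to \N$:
\begin{itemize}
\setlength\itemsep{0em}
\item[1.] $\CH$ is learnable with transductive sample function $m$.
\item[2.] Every finite projection of $\CH$ is learnable with transductive sample function $m$.
\end{itemize}
\end{theorem}
\begin{proof}
Samples realizable by $\CF$ are realizable by $\CH$, so $\xi_\CF(n) \leq \xi_\CH(n)$. Conversely, let $t$ be any real number exceeding $\sup_\CF \xi_\CF(n)$. Given finitely many realizable samples of size $n$, pick a hypothesis realizing each, and restrict these hypotheses to the points occurring in the samples. This yields a finite projection $\CF$ by which all the given samples are realizable. As $\xi_\CF(n) < t$, some learner has error at most $t$ on all of them. Theorem~\ref{thm:vote}, with budget $t$ for each realizable sample of size $n$, now gives $\xi_\CH(n) \leq t$. This proves the identity.

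In particular, $\xi_\CH(n) \leq \epsilon$ if and only if $\xi_\CF(n) \leq \epsilon$ for all $\CF$. Applying this to every $\epsilon > 0$ and $n \geq m(\epsilon)$ gives the equivalence.
\end{proof}

This completes the proof of \citet[Theorem~3.6]{asilis2024}. Their Theorem~3.7, on non-metric losses, is another special case.

\begin{corollary}\label{cor:cts}
The conclusions of Theorem~\ref{thm:main} hold for every continuous loss on a compact metric space $\CY$.
\end{corollary}
\begin{proof}
The balls of the loss are closed subsets of $\CY$, hence compact.
\end{proof}

\subsection{Realizable Learning With Improper Loss Functions}\label{sec:improper}

A metric can be ball-compact without being proper. The first example below recovers \citet[Corollary~3.14]{asilis2024} with no appeal to matchings.

\begin{corollary}\label{cor:improper}
The conclusions of Theorem~\ref{thm:main} hold in each of the following cases:
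\begin{itemize}
\setlength\itemsep{0em}
\item[1.] $\CY$ is any set and $\ell$ is the 0-1 loss.
\item[2.] $\CY$ is the dual of a normed space (e.g., a Hilbert space) and $\ell(z,y) = \|z - y\|$.
\end{itemize}
\end{corollary}
\begin{proof}
In the first case, each ball is empty, a singleton, or $\CY$. A family of balls with the FIP omits the empty set and includes at most one singleton, so it has a common point. In the second case, the Banach--Alaoglu theorem states that the balls are compact in the weak-$*$ topology. That topology is Hausdorff, so a family of balls with the FIP has a common point.
\end{proof}

For general metrics, the two sides of the identity in Theorem~\ref{thm:main} can differ by a factor of 2, and by no more \citep[Theorems~3.8 and~3.9]{asilis2024}. The vote gives a quick proof of the upper bound. The popular balls may now have no common point, so we predict the center of a nearly smallest one. This choice and the concluding triangle inequality follow their proof, with popular balls taking the place of their error apportionments.

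\begin{theorem}\label{thm:two}
If $\ell$ is any metric on $\CY$, then $\xi_\CH(n) \leq 2 \sup_\CF \xi_\CF(n)$ for every $\CH \subseteq \CY^\CX$ and $n \geq 1$.
\end{theorem}
\begin{proof}
Fix real numbers $t > \sup_\CF \xi_\CF(n)$ and $\delta > 0$. As shown in the proof of Theorem~\ref{thm:main}, the sets $\{A : L_S(A) \leq t\}$, for $S$ realizable of size $n$, have the FIP. Apply Lemma~\ref{lem:ultra} to them, define popularity as before, and set
\[ \rho(q) = \inf \{ r : B(y,r) \text{ is popular for } q \text{ for some } y \in \CY \} \in [0, \infty]. \]
If $\rho(q) < \infty$, choose a popular ball $B(y,r)$ with $r \leq \rho(q) + \delta$ and let $A^*(q) = y$. Otherwise let $A^*(q)$ be arbitrary.

Let $S$ be realizable of size $n$. No learner with $L_S(A) \leq t$ answers $q_i$ outside $B(y_i, nt)$, so by (a) and (b) this ball is popular for $q_i$. Thus $\rho(q_i) < \infty$. The ball chosen for $q_i$ is popular, whereas $B(y_i, \rho(q_i) - \delta)$ is not. By (a) and (b), some $A$ with $L_S(A) \leq t$ therefore satisfies
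\[ \ell(A^*(q_i), A(q_i)) \leq \rho(q_i) + \delta < \ell(A(q_i), y_i) + 2\delta \qquad \text{for all } i \in [n]. \]
The triangle inequality gives $L_S(A^*) \leq 2 L_S(A) + 2\delta \leq 2t + 2\delta$. Hence $\xi_\CH(n) \leq 2t + 2\delta$ for all such $t$ and $\delta$.
\end{proof}

\subsection{Agnostic Learning}\label{sec:agnostic}

In the agnostic case every sample is allowed, and the learner pays only for its error in excess of the best hypothesis. That is,
\[ \opt_\CH(S) = \inf_{h \in \CH} \frac1n \sum_{i \in [n]} \ell(h(x_i), y_i), \qquad
\xi^\ag_\CH(n) = \inf_{A \in \CA} \ \sup_{S \in (\CX \times \CY)^n} \big( L_S(A) - \opt_\CH(S) \big). \]
For a finite projection with domain $X$, the supremum runs over $(X \times \CY)^n$. Agnostic learnability with sample function $m$ is defined as before, using $\xi^\ag$. Letting the budget vary with the sample recovers \citet[Theorem~3.16]{asilis2024}, now for all ball-compact losses.

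\begin{theorem}\label{thm:agnostic}
If $\ell$ is ball-compact, then $\xi^\ag_\CH(n) = \sup_\CF \xi^\ag_\CF(n)$ for every $\CH \subseteq \CY^\CX$ and $n \geq 1$. Hence $\CH$ is agnostically learnable with transductive sample function $m$ if and only if all its finite projections are.
\end{theorem}
\begin{proof}
On samples from the domain of $\CF$ we have $\opt_\CF \geq \opt_\CH$, so $\xi^\ag_\CF(n) \leq \xi^\ag_\CH(n)$. Conversely, fix real numbers $t > \sup_\CF \xi^\ag_\CF(n)$ and $\delta > 0$, and give each sample of size $n$ the budget $b(S) = \opt_\CH(S) + \delta + t$. Given finitely many such samples, pick for each a hypothesis within $\delta$ of optimal, and restrict these hypotheses to the points occurring in the samples. The resulting projection $\CF$ has $\opt_\CF(S) \leq \opt_\CH(S) + \delta$ on each given sample. As $\xi^\ag_\CF(n) < t$, some learner meets all of their budgets. Theorem~\ref{thm:vote} gives $\xi^\ag_\CH(n) \leq t + \delta$, which proves the identity and hence the equivalence.
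\end{proof}

\section{Conclusion}

Exact compactness of transductive learning follows from two facts: each sample poses finitely many queries, and balls with the finite intersection property have a common point. A single vote among the learners combines them, and treats regression and classification alike. Outside the ball-compact case, the vote still gives a factor of 2 for realizable learning with metric losses. That argument doubles the learner's total error rather than its excess error, so it does not address the question of \citet{asilis2024} of whether larger gaps occur in the agnostic case.

\appendix

\section{Variable assignments}\label{app:assign}

\citet{asilis2024} derive their main theorem from the following statement, their Theorem~3.3. Nothing above relies on it, but it too is proved by a vote. A function is called \defn{proper} if preimages of compact sets are compact.

\begin{theorem}
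Let $V$ be a set of variables, where $v \in V$ ranges over a metric space $(M_v, d_v)$. Let $R$ be a set of proper functions $r : \prod_{v \in V_r} M_v \to \R_{\geq 0}$, where each $V_r \subseteq V$ is finite. For $\epsilon > 0$, the following are equivalent:
\begin{itemize}
\setlength\itemsep{0em}
\item[1.] Some assignment $\phi \in \prod_{v \in V} M_v$ has $r(\phi|_{V_r}) \leq \epsilon$ for all $r \in R$.
\item[2.] For each finite $R' \subseteq R$, some assignment $\phi$ has $r(\phi|_{V_r}) \leq \epsilon$ for all $r \in R'$.
\end{itemize}
\end{theorem}
\begin{proof}
Only $(2.) \Rightarrow (1.)$ needs proof. Each $K_r = r^{-1}([0,\epsilon])$ is compact, and the sets $\{\phi : \phi|_{V_r} \in K_r\}$ have the FIP. Apply Lemma~\ref{lem:ultra} to them, and call a closed set $C \subseteq M_v$ popular for $v$ if $\phi(v) \in C$ for most $\phi$. By (a), these sets have the FIP. If $v \in V_r$ for some $r$, then the projection of $K_r$ to $M_v$ is compact, and it is popular by (a) and (b). The sets popular for $v$ thus have a common point $\phi^*(v)$. Assign all other variables arbitrarily.

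Fix $r \in R$ and $\delta > 0$. For $v \in V_r$, the closed set $\{z : d_v(z, \phi^*(v)) \geq \delta\}$ omits $\phi^*(v)$, so it is not popular. By (a) and (b), some $\phi$ with $\phi|_{V_r} \in K_r$ is within $\delta$ of $\phi^*$ at every $v \in V_r$. As $K_r$ is closed and $\delta$ was arbitrary, $\phi^*|_{V_r} \in K_r$.
\end{proof}

\end{document}
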